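# ON THE RADIUS OF CONVERGENCE OF NONLINEAR SUCCESSIVE OVERRELAXATION WITH FREE STEERING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Brown and Dennis [3] proved that nonlinear successive overrelaxation, with $0<\omega<2$, converges locally to any zero at which the Jacobian is continuous, symmetric and positive definite. The neighborhood furnished by their proof shrinks exponentially with the number $N$ of unknowns. We determine how large the neighborhood is in the worst case. We allow the equations to be relaxed in any order in which each occurs infinitely often (free steering).

Fix $\omega$. Suppose that the Jacobian has Lipschitz constant one, and that at the zero it is symmetric and within $\beta<1$ of the identity in the spectral norm. Our main result is that, for every fixed $\beta>0$, the worst-case Euclidean radius of convergence is $e^{-\Theta(N)}$. Thus an exponential loss is unavoidable even for condition numbers arbitrarily close to one. We also locate its onset up to a constant factor. The radius is of order $1/\ln N$ when $\beta\le c/\ln N$, and it is $O(N^2e^{-\sqrt N})$ when $\beta\ge500/\ln N$. For the usual cyclic order it is of order $1/\ln N$ for every fixed $\beta<1$.

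The main result rests on a linear phenomenon. An exponentially small skew-symmetric perturbation of a positive definite matrix close to the identity can make relaxation cycle, for a suitable order with a very long period.

## 2. Description and Energy Formulation of the Method.

Let $F=(f_1,\dots,f_N)^T$, $N\ge2$, be continuously differentiable, with Jacobian $J=(f_{ij})$ and $F(0)=0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $e_i$ for the coordinate vectors. Throughout,
$$0<\omega<2,\qquad s=\frac1\omega-\frac12>0 .$$
An *order* is a sequence $i_0,i_1,\dots$ containing each of $1,\dots,N$ infinitely often. *Nonlinear successive overrelaxation* (NLSOR) in this order is the iteration

$$x^{t+1}=x^t+d_te_{i_t},\qquad d_t=-\omega\,\frac{f_{i_t}(x^t)}{f_{i_ti_t}(x^t)} .\tag{2.1}$$

The *cyclic* order $1,\dots,N,1,\dots,N,\dots$ gives the method of [3] and [10]. For linear systems we speak of SOR.

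For $0\le\beta<1$, let $\mathcal F(N,\beta)$ be the class of maps $F:\mathbb R^N\to\mathbb R^N$ such that
$$F(0)=0,\qquad J(0)=J(0)^T,\qquad \|J(0)-I\|\le\beta,\qquad \|J(x)-J(y)\|\le|x-y| .$$
Up to translation and scaling, this class contains every map whose Jacobian is Lipschitz continuous and, at the zero, symmetric positive definite with condition number at most $(1+\beta)/(1-\beta)$.

Let $r(N,\beta)$ be the supremum of those $r$ for which (2.1) is defined and converges to $0$ for every $F\in\mathcal F(N,\beta)$, every order and every $|x^0|<r$. Define $r_c(N,\beta)$ in the same way for the cyclic order alone. Both are nonincreasing in $\beta$, and $r\le r_c$.

Convergence with free steering was proved by Ostrowski [11] for positive definite linear systems and by Schechter [14] for gradients of convex functions. Their energy arguments use the symmetry of the Jacobian away from the zero, which we do not have. Stability of perturbed coordinate iterations is studied qualitatively in [1], and under a rule for selecting the coordinate in [2].

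In the symmetric linear case SOR is a product of relaxed projections. Upper bounds for the displacements of such products are given in [5] and [7], and divergent products in infinite dimensions are constructed in [9]. For cyclic linear SOR, Oswald [12] found a factor $\ln N$ in the rate of convergence and showed that it is necessary; see also [13]. We know of no earlier determination of the dependence of $r$ on $N$.

Suppose now that $A$ is symmetric, $\|A-I\|\le\beta$, $\lambda=1-\beta$, and

$$\|J(x)-A\|\le\varepsilon\quad\text{for }|x|\le R,\qquad \varepsilon\le\lambda(2-\omega)/4 .\tag{2.2}$$

Let $\Pi$ be the nearest-point projection onto the ball $|x|\le R$, and put $G(x)=F(\Pi x)-A\Pi x$. In the convergence proofs we replace $F$ by $Ax+G(x)$ and the denominators in (2.1) by $f_{ii}(\Pi x^t)$. This changes nothing as long as the iterates stay in the ball.

After the replacement, $G=(g_i)$ and $F$ have global Lipschitz constants $\varepsilon$ and $3$, and the denominators lie in $[\lambda/2,3]$. In particular,

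$$|F(x)|\ge\tfrac12\lambda|x|,\qquad |f_{i_t}(x^t)|\le3|d_t|/\omega .\tag{2.3}$$

With $E(x)=\frac12x^TAx$ and $i=i_t$ we have
$$E(x^{t+1})-E(x^t)=-\sigma_td_t^2-d_tg_i(x^t),\qquad \sigma_t=\frac{f_{ii}(\Pi x^t)}\omega-\frac{a_{ii}}2\ \ge\ \sigma\equiv\frac{\lambda s}2 .$$
For an interval of steps $\mathcal I=\{p,\dots,q-1\}$ put
$$v_{\mathcal I}=x^q-x^p,\qquad D_{\mathcal I}^2=\sum_{t\in\mathcal I}d_t^2,\qquad \Gamma_{\mathcal I}=\sum_{t\in\mathcal I}d_t\,[g_{i_t}(x^t)-g_{i_t}(x^p)] .$$
Summation gives

$$F(x^p)^Tv_{\mathcal I}+\tfrac12v_{\mathcal I}^TAv_{\mathcal I}+\sum_{t\in\mathcal I}\sigma_td_t^2+\Gamma_{\mathcal I}=0 .\tag{2.4}$$

Call $\mathcal I$ *tame* if $|\Gamma_{\mathcal I}|\le\frac12\sigma D_{\mathcal I}^2$. Let $\rho_{\mathcal I}$ be the norm of the restriction of $F(x^p)$ to the indices used in $\mathcal I$. For a tame interval, (2.4) gives $\lambda|v_{\mathcal I}|^2+\sigma D_{\mathcal I}^2\le2\rho_{\mathcal I}|v_{\mathcal I}|$, and hence

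$$|v_{\mathcal I}|\le2\rho_{\mathcal I}/\lambda,\qquad D_{\mathcal I}^2\le\rho_{\mathcal I}^2/(\lambda\sigma).\tag{2.5}$$

We also need a matrix form of linear SOR. Let $A$ be symmetric positive definite with unit diagonal, and put $\|x\|_A^2=x^TAx$. A step of SOR for $Ax=0$ satisfies

$$\tfrac12\big(A(x^t+x^{t+1})\big)_{i_t}=-sd_t,\qquad \|x^t\|_A^2-\|x^{t+1}\|_A^2=2sd_t^2 .\tag{2.6}$$

A *word* is a finite sequence $i_0,\dots,i_{T-1}$ containing every index. It acts by the matrix
$$W=(I-\omega e_{i_{T-1}}e_{i_{T-1}}^TA)\cdots(I-\omega e_{i_0}e_{i_0}^TA),$$
and the reversed word acts by $W^*=A^{-1}W^TA$. If all the steps vanish, then $Ax^0=0$. So by (2.6), $\|Wx\|_A<\|x\|_A$ for $x\neq0$, and $I\pm W$ are invertible.

Finally, put $\kappa(n)=1/n$ for integers $n\ne0$, and $\kappa(0)=0$. We shall use Hilbert's inequality [6, §8.12]: every finite section of the matrix $(\kappa(i-j))$ has norm at most $\pi$.

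## 3. The Radius of Convergence with Free Steering.

We first bound the radius from below.

**LEMMA 1.** Assume (2.2), and put $\Lambda=(7/\lambda)^N/\omega$. If $\mathcal I$ and all its subintervals are tame, then $|v_{\mathcal I}|\le\Lambda\max_{t\in\mathcal I}|d_t|$. If every interval is tame, then $|x^t|\le7|x^0|/\lambda$ for all $t$, and $x^t\to0$.

*Proof.* Let $d=\max_{t\in\mathcal I}|d_t|$. Let $t_1<\dots<t_n$ be the times at which an index is used for the first time in $\mathcal I$. Let $\rho_j$ be the norm of $F(x^p)$ restricted to the first $j$ of these indices, with $\rho_0=0$.

By (2.5), $|x^{t_j}-x^p|\le2\rho_{j-1}/\lambda$. By (2.3) and the Lipschitz bound for $F$,
$$\rho_j\le(1+6/\lambda)\rho_{j-1}+3d/\omega .$$
Hence $\rho_{\mathcal I}\le\lambda\Lambda d/2$, and the first assertion follows from (2.5).

If every interval is tame, (2.5) with $p=0$ gives $|x^t-x^0|\le6|x^0|/\lambda$ and $\sum d_t^2<\infty$. Since $d_t\to0$, the first assertion shows that $\{x^t\}$ is a Cauchy sequence. Every index recurs, so by (2.3) the limit is a zero of $F$, and therefore it is $0$. ∎

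**THEOREM 1.** (Local Convergence in Every Order). Suppose that (2.2) holds with
$$\varepsilon\le\varepsilon_N\equiv\tfrac1{16}\,\omega(2-\omega)\lambda\,(\lambda/7)^{2N}.$$
Then NLSOR converges to $0$ in every order from every $|x^0|\le\lambda R/7$. In particular, $r(N,\beta)\ge\lambda\varepsilon_N/7$.

*Proof.* We show by induction on the length that every interval is tame. Intervals of length zero or one have $\Gamma=0$.

In a longer interval $\mathcal I$, let $t$ be a step with largest $|d_t|$, and let $\mathcal I'$ and $\mathcal I''$ be the parts before and after it. Then
$$\Gamma_{\mathcal I}=\Gamma_{\mathcal I'}+\Gamma_{\mathcal I''}+[G(x^t)-G(x^p)]^T(x^{t+1}-x^t)+[G(x^{t+1})-G(x^p)]^Tv_{\mathcal I''}.$$
By the induction hypothesis and Lemma 1, $|v_{\mathcal I'}|$ and $|v_{\mathcal I''}|$ are at most $\Lambda|d_t|$. The last two terms are therefore bounded together by
$$\varepsilon(\Lambda^2+2\Lambda)d_t^2\le2\varepsilon\Lambda^2d_t^2\le\tfrac12\sigma d_t^2 .$$
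Thus $\mathcal I$ is tame. By Lemma 1 the iterates remain in the ball and converge.

For $F\in\mathcal F(N,\beta)$, take $A=J(0)$ and $R=\varepsilon_N$. ∎

Only continuity of $J$ is needed to satisfy (2.2). So the Corollary of [3] holds in every order, with one neighborhood for all orders. Our main theorem shows that this neighborhood can be exponentially small.

**THEOREM 2.** (Necessity of the Exponential Factor). There is a constant $C$, depending only on $\omega$, with the following property. Let $N\ge2$ and $0<\beta<1$, and put
$$\eta(N,\beta)=C\,N^2\exp\!\big(-Ne^{-250/\beta}\big).$$

(a) There are $N\times N$ matrices $A$ and $K$ and a periodic order such that SOR for $(A+K)x=0$ has a nonconstant periodic orbit. Here $A$ is symmetric with unit diagonal and $\|A-I\|\le\beta$, while $K$ is skew-symmetric of rank two and $\|K\|\le\eta(N,\beta)$.

(b) There are an $F\in\mathcal F(N,\beta)$, whose only zero is $0$, and a periodic order such that NLSOR has a nonconstant periodic orbit starting within $9\eta(N,\beta)$ of $0$. Hence $r(N,\beta)\le9\eta(N,\beta)$.

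The proof uses three lemmas. The first constructs a path that travels a fixed distance by very small steps, each taken where the corresponding residual is very small.

**LEMMA 2.** Let $0<\beta<1$. There is a positive integer $M<2e^{72/\beta}$ such that for every $k\ge1$ there exist

- a symmetric matrix $A$ with at most $8kM^3$ rows, with unit diagonal and $\|A-I\|\le\beta$,
- a word $i_0,\dots,i_{T-1}$, and
- points $z^0,\dots,z^T$ with $z^{t+1}=z^t+h_te_{i_t}$,

for which, with $m_t=\frac12(A(z^t+z^{t+1}))_{i_t}$,

$$\max\Big(\sum_th_t^2,\ \sum_tm_t^2\Big)\le(8kM^3)^2\,8^{-k},\qquad (Az^0)_{i_0}=0,\qquad (Az^T)_{i_0}=1 .\tag{3.1}$$

*Proof.* The unknowns are arranged in $k$ layers. Each layer moves so as to keep constant the residuals of the moving unknowns in the preceding layer. Three devices are combined.

First, an unknown stays in motion during many consecutive moves of the next layer. It thereby collects a harmonic sum, which outweighs the weakness of the coupling. This is the logarithm of [12].

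Second, each unknown has a twin, which moves while the next layer retraces its path. This repeated folding is reminiscent of the Klee–Minty cube [8].

Third, all the groups of unknowns in a layer share the next layer, which they address through orthogonal sign patterns. The sharing keeps the layers of equal size without increasing the norm of the coupling.

*Step 1. The matrix.* Put $\mu=\beta/36$. Let $M$ be the least power of two for which
$$H\equiv\sum_{n=1}^M\frac1n\ \ge\ \frac2\mu .$$
Then $8\le M<2e^{72/\beta}$. Let $(\chi_{ab})$ be an $M\times M$ matrix with entries $\pm1$ and orthogonal rows, for instance Sylvester's Hadamard matrix.

Each layer has $8M^3$ coordinates, labeled
$$(b,\xi,j,\zeta,i),\qquad 1\le b,j\le M,\quad \xi,\zeta=\pm1,\quad 1\le i\le2M .$$
In the space of one layer define two families of vectors.

- $P_{j,i}$ has the entry $\zeta$ at $(b,\xi,j,\zeta,i)$ for all $b,\xi,\zeta$, and zeros elsewhere.
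- $Q_{a,j}$, $1\le a\le M$, has the entry $\xi\chi_{ab}$ at $(b,\xi,j,\zeta,i)$ for all $b,\xi,\zeta,i$, and zeros elsewhere.

The $P_{j,i}$ are mutually orthogonal, of length $2\sqrt M$. The $Q_{a,j}$ are mutually orthogonal, of length $2\sqrt2\,M$.

Let $B$ be the symmetric block tridiagonal matrix with zero diagonal blocks whose $(l,l+1)$ block is

$$\mu M^{-3/2}\sum_{j,i,j'}\kappa(i-j')\,P_{j,i}\,Q_{j,j'}^T .\tag{3.2}$$

By Hilbert's inequality this block has norm at most $4\sqrt2\,\pi\mu<\beta/2$. Thus $A=I-B$ has unit diagonal and $\|A-I\|\le\beta$.

*Step 2. The amplitudes.* Put $\alpha_1=1$ and $\gamma_1=0$. Given $\alpha_l$ and $\gamma_l$, set $\Delta^l_n=\alpha_l/n+\gamma_l$ for $1\le n\le M$, and $\Delta^l_n=0$ for other $n$. Set
$$S_l=\sum_{n=1}^M\Delta^l_n,\qquad U_l=\sum_{n=1}^M\frac{\Delta^l_n}n,$$
$$\alpha_{l+1}=\frac{\alpha_l-\mu^2U_l}{2\mu H\sqrt M},\qquad \gamma_{l+1}=\frac{\mu U_l}{2M^{3/2}} .\tag{3.3}$$
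Since $S_{l+1}=H\alpha_{l+1}+M\gamma_{l+1}$, we have

$$2\mu\sqrt M\,S_{l+1}=\alpha_l .\tag{3.4}$$

Suppose that $\alpha_l>0$ and $0\le H\gamma_l\le\alpha_l$. Then $0\le U_l\le3\alpha_l$, so that
$$\frac{\alpha_l}{4\mu H\sqrt M}\le\alpha_{l+1}\le\frac{\alpha_l}{4\sqrt M},\qquad 0\le H\gamma_{l+1}\le\frac{6\mu^2H^2}M\,\alpha_{l+1}\le\alpha_{l+1}.$$
The last inequality uses $H^2\le4M$. By induction,

$$0<\alpha_l\le(16M)^{-(l-1)/2},\qquad 0\le\Delta^l_n\le2\alpha_l .\tag{3.5}$$

*Step 3. The path.* Let $w(y)$ be the distance from $y$ to the nearest even integer. For $0\le\tau\le M$ define
$$c_j(\tau)=\min\{1,\max\{0,\tau-j+1\}\},\qquad \varphi^l_i(\tau)=\sum_{j=1}^M\Delta^l_{i-j}\,c_j(\tau),$$
$$u^l_{j,+,i}(\tau)=\varphi^l_i\big(M\min\{1,2c_j(\tau)\}\big),$$
$$u^l_{j,-,i}(\tau)=\varphi^l_i(M)-\varphi^l_i\big(M\min\{1,2-2c_j(\tau)\}\big).$$
These functions all vanish at $\tau=0$, and $\sum_i\varphi^l_i(\tau)=S_l\tau$. Treating the cases $c_j\le\frac12$ and $c_j\ge\frac12$ separately, we find

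$$\sum_{\zeta,i}u^l_{j,\zeta,i}(\tau)=2MS_l\,c_j(\tau),\tag{3.6}$$

$$u^l_{j,+,i}(\tau)-u^l_{j,-,i}(\tau)=\begin{cases}\varphi^l_i(Mw(2\tau)),&j=\lceil\tau\rceil,\\ 0,&\text{otherwise.}\end{cases}\tag{3.7}$$

For $0\le\theta\le1$ put $\tau_1=\theta$ and $\tau_{l+1}=Mw(2\tau_l)$, $l\le k$. Divide $[0,1]$ into $(2M)^k$ equal *pieces*. In the interior of a piece, each $\tau_l$ is linear with slope $\pm(2M)^{l-1}$ and is not an integer. For $l\le k$, $2\tau_l$ is not an integer there either.

Put $a_1=1$ and $a_{l+1}=\lceil\tau_l\rceil$. Define $Y(\theta)=(Y^1,\dots,Y^k)$ by
$$Y^l_{b,\xi,j,\zeta,i}=\begin{cases}u^l_{j,\zeta,i}(\tau_l),&\xi=\chi_{a_lb},\\0,&\text{otherwise.}\end{cases}$$
The index $a_l$ can change only when $\tau_l=0$, and then $Y^l=0$ whatever the value of $a_l$. Hence $Y$ is continuous, and it is linear on each piece.

From (3.6), (3.7) and the orthogonality of the rows of $\chi$, we get, in the interior of a piece,

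$$P_{j,i}^TY^l=M\,\delta_{j,a_{l+1}}\,\varphi^l_i(\tau_{l+1}),\qquad Q_{a,j}^TY^l=2M^2S_l\,\delta_{a,a_l}\,c_j(\tau_l),\tag{3.8}$$

where $\delta$ is the Kronecker symbol.

Call the coordinate $(b,\xi,j,\zeta,i)$ of layer $l$ *active* on a piece if, in the interior of the piece,
$$\xi=\chi_{a_lb},\qquad j=\lceil\tau_l\rceil,\qquad \zeta=\operatorname{sign}(j-\tfrac12-\tau_l),\qquad 1\le i-\lceil\tau_{l+1}\rceil\le M .$$
Each layer has $M^2$ active coordinates on each piece, and only these move.

*Claim.* There is a constant vector $f$ such that, on every piece, the active components of $AY-f$ vanish in the layers $l<k$ and have modulus at most $M\alpha_k$ in layer $k$.

*Proof of Claim.* Fix a coordinate $(b,\xi,j,\zeta,i)$ of layer $l$. With $\varphi^0\equiv0$ and $U_0=0$, define
$$\Psi(\tau)=u^l_{j,\zeta,i}(\tau)-\zeta\alpha_l\sum_{j'}\kappa(i-j')\,c_{j'}(Mw(2\tau))-\frac\mu{\sqrt M}\sum_{i'}\kappa(i'-j)\,\varphi^{l-1}_{i'}(\tau).$$
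Suppose the coordinate is active. By (3.2), (3.4) and (3.8), its component of $AY$ is $\Psi(\tau_l)$ when $l<k$. The first sum is the contribution of layer $l+1$. The second is the contribution of layer $l-1$, where we have used $\xi\chi_{a_lb}=1$. When $l=k$ the first sum is absent, and the component differs from $\Psi(\tau_k)$ by at most $M\alpha_k$.

Consider the values $\tau=\tau_l$ allowed by the last three conditions for activity. They lie in one half of $[j-1,j]$, on which $Mw(2\tau)$ is linear with slope $2M\zeta$. Their closure is therefore an interval. On this interval, except at finitely many points, and with $n=i-\lceil Mw(2\tau)\rceil$,
$$\Psi'(\tau)=2M\Delta^l_n-\frac{2M\alpha_l}n-\frac{\mu U_{l-1}}{\sqrt M}=2M\gamma_l-\frac{\mu U_{l-1}}{\sqrt M}=0$$
by (3.3). So $\Psi$ is constant on the interval, and we take this constant as the component of $f$. This proves the Claim.

*Step 4. The word.* Coordinates that are never active vanish along the whole path. Delete them, together with their rows and columns in $A$. The bound on $\|A-I\|$ and the Claim remain true.

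Put $z(\theta)=Y(\theta)-A^{-1}f$. Traverse each piece by moving its $kM^2$ active coordinates one at a time. This defines a word of length $T=(2M)^kkM^2$ and the points $z^t$.

Let $\delta_0=(16M)^{-(k-1)/2}$. On one piece $\tau_{l+1}$ changes by $(2M)^{l-k}$. By (3.5), a step in layer $l$ therefore has size at most
$$2\alpha_l(2M)^{l-k}\le2\delta_0 .$$
The midpoint of any step is thus within $2\delta_0M\sqrt k$ of the initial point of its piece. By the Claim and $\|A\|\le2$, both $|h_t|$ and $|m_t|$ are at most $5\delta_0M\sqrt k$. The sums in (3.1) are consequently at most
$$25\,TkM^2\delta_0^2=400\,k^2M^5\,8^{-k}\le(8kM^3)^2\,8^{-k}.$$

Begin the word with the coordinate $i_0=(1,\chi_{11},1,+,2)$ of layer 1, which is active on the first piece. For this coordinate $\Psi(0)=0$. Since $Y(0)=0$, we get $(Az^0)_{i_0}=0$.

At $\theta=1$ all layers but the first vanish, and $P_{j,i}^TY^1=0$ by (3.7). Hence $BY(1)=0$, and
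$$(Az^T)_{i_0}=Y(1)_{i_0}=\varphi^1_2(M)=\Delta^1_1=1 .$$
This completes the proof. ∎

The next lemma turns a large displacement with a small loss of energy into an instability.

**LEMMA 3.** Let $A$ be symmetric positive definite with unit diagonal, let $W$ be the matrix of a word, and let $x\ne0$. There is a skew-symmetric $K$ of rank two with
$$\|K\|\le\frac{\|x\|_A^2-\|Wx\|_A^2}{|x-Wx|^2}$$
such that SOR for the matrix $(A\oplus A)+K$, with zero right side, has a nonconstant periodic orbit in some periodic order.

*Proof.* Put $X=A(I-W)^{-1}$. Applied to a system $Ay=g$, the word moves $y$ to $y+v$, where $Xv=g-Ay$. The reversed word does the same with $A(I-W^*)^{-1}=X^T$ in place of $X$. Taking $g=0$ and $v=Wx-x$ gives
$$\|x\|_A^2-\|Wx\|_A^2=v^T(X+X^T-A)v .$$
This identity holds for every $x$. Hence $X+X^T-A$ is positive definite, and its least eigenvalue $\eta$ is at most the quotient in the statement.

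Now let $v$ be a unit eigenvector for $\eta$, and consider the system
$$Ay_1+\eta vv^Ty_2=Xv,\qquad Ay_2-\eta vv^Ty_1=Xv-\eta v .$$
Its matrix is $(A\oplus A)+K$, where $K$ is skew-symmetric of rank two and $\|K\|=\eta$.

Start at $(0,0)$. The word applied to $y_1$ leads to $(v,0)$. The word applied to $y_2$ then leads to $(v,v)$. Since
$$Xv-\eta v-Av=-X^Tv,$$
the reversed word applied to $y_1$ leads to $(0,v)$, and applied to $y_2$ it leads back to $(0,0)$.

The matrix is nonsingular, because its symmetric part is positive definite. Subtracting the solution of the system gives the required orbit. ∎

**LEMMA 4.** Let $A$ be symmetric with $\|A-I\|\le\beta<1$, and let $K\neq0$ be skew-symmetric. Suppose that SOR for $(A+K)x=0$ has a nonconstant periodic orbit. Scale the orbit so that the least norm of its points is $a=9\|K\|$. Then it is an orbit of NLSOR, in the same order, for some $F\in\mathcal F(N,\beta)$ whose only zero is $0$.

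*Proof.* The scaling is possible because the orbit cannot contain the fixed point $0$. Put $\psi(y)=3y^2-2y^3$ for $0\le y\le1$ and $\psi(y)=1$ for $y\ge1$. Set
$$F(x)=Ax+\psi(|x|/a)\,Kx .$$
Then $F\in C^1$ and $J(0)=A$. Also $x^TF(x)=x^TAx$, so $0$ is the only zero.

On $(0,1)$ we have $|\psi'|\le\frac32$, $|\psi''|\le6$ and $|\psi'(y)/y|\le6$. The second derivative of $F$ therefore has norm at most $9\|K\|/a=1$ for $0<|x|<a$, and it vanishes for $|x|>a$. Thus $F\in\mathcal F(N,\beta)$.

For $|x|\ge a$ we have $F(x)=(A+K)x$ and $J(x)=A+K$, so the two iterations agree on the orbit. ∎

*Proof of Theorem 2.* Take $M$ from Lemma 2, and put
$$k=\lfloor N/(16M^3)\rfloor,\qquad \delta=N\,8^{-k/2}.$$
Suppose first that $k\ge1$ and $(2+1/s)\delta\le\omega/4$. Take $A$, the word and the points $z^t$ from Lemma 2. The vectors $h=(h_t)$ and $m=(m_t)$ have norms at most $\delta$.

We compare $z^t$ with the true SOR trajectory $x^t$ which starts at
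$$x^0=(I+W)^{-1}(z^0+z^T).$$
Then $x^0+x^T=z^0+z^T$, so $x^T-z^T=-(x^0-z^0)$. The two ends of the sequence $x^t-z^t$ thus have the same energy. Summing the increments of the energy and using (2.6), we obtain
$$0=\sum_t(d_t-h_t)(-sd_t-m_t).$$
With $d=(d_t)$, this says that $s|d-h|^2=-(d-h)^T(sh+m)$. Therefore

$$|d|\le2|h|+|m|/s\le(2+1/s)\,\delta\le\omega/4 .\tag{3.9}$$

Since $(Ax^0)_{i_0}=-d_0/\omega$, it follows from (3.1) that
$$\big(A(x^T-x^0)\big)_{i_0}=\big(A(z^0+z^T)\big)_{i_0}-2(Ax^0)_{i_0}=1+\frac{2d_0}\omega\ge\frac12 .$$
Hence $|x^T-x^0|\ge\frac14$, whereas $\|x^0\|_A^2-\|x^T\|_A^2=2s|d|^2$. Lemma 3 now gives a periodic orbit in at most $16kM^3\le N$ unknowns, with
$$\|K\|\le32s(2+1/s)^2\delta^2 .$$

In the remaining case, $\delta$ is bounded below by a positive constant depending only on $\omega$. We then apply Lemma 3 to the $1\times1$ matrix $(1)$ and the word of length one, obtaining $\|K\|\le2s$.

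In both cases $\|K\|\le C'N^28^{-k}$, with $C'$ depending only on $\omega$. Since $16M^3/\ln8<64e^{216/\beta}<e^{250/\beta}$, we have
$$8^{-k}\le8\exp\!\big(-Ne^{-250/\beta}\big).$$
Adjoin equations $x_i=0$ to reach $N$ unknowns, and relax each of them once per period. This proves (a).

Part (b) follows from Lemma 4, if we start the orbit at a point of least norm and shift the periodic order accordingly. ∎

**COROLLARY.** For each $0<\omega<2$ and each $0<\beta<1$ there are constants $c_1,c_2>0$ such that, for all sufficiently large $N$,
$$e^{-c_1N}\le r(N,\beta)\le e^{-c_2N}.$$

*Proof.* Combine Theorems 1 and 2. ∎

**REMARK.** The construction also bears on the unperturbed symmetric matrix of Lemma 2. In the first case of the proof,
$$\|x^0\|_A\ge\tfrac12\|z^0+z^T\|_A\ge\tfrac12\big(A(z^0+z^T)\big)_{i_0}=\tfrac12 .$$
The word followed by its reverse therefore has an iteration matrix with spectral radius
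$$\rho(W^*W)=\|W\|_A^2\ge1-8s|d|^2 .$$
By (3.9) this is exponentially close to one, although every equation is relaxed in each period and the condition number is at most $(1+\beta)/(1-\beta)$.

## 4. Convergence in Two Related Cases.

Theorem 2 needs both a free choice of the order and a Jacobian that is not too close to the identity. We show that without either of these the loss is only logarithmic. The tool is the dyadic splitting of Rademacher and Menshov, which Oswald [12] used for linear SOR.

**LEMMA 5.** Let $\Phi:\mathbb R^N\to\mathbb R^N$ have Lipschitz constant $L$. Let $y_0,\dots,y_n$ and $h_0,\dots,h_{n-1}$ be vectors, and let $a_j,b_j\ge0$. Suppose that, whenever $0\le p<q\le n$ and $q-p<n$,
$$|y_q-y_p|^2\le\sum_{p\le j<q}a_j,\qquad \Big|\sum_{p\le j<q}h_j\Big|^2\le\sum_{p\le j<q}b_j .$$
Then
$$\Big|\sum_{j<n}[\Phi(y_j)-\Phi(y_0)]^Th_j\Big|\le L\,\lceil\log_2n\rceil\Big(\sum a_j\Big)^{1/2}\Big(\sum b_j\Big)^{1/2}.$$

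*Proof.* The sum vanishes if $n=1$. Otherwise split at $p=\lceil n/2\rceil$. The sum equals the corresponding sums for the two halves, plus
$$[\Phi(y_p)-\Phi(y_0)]^T\sum_{j\ge p}h_j .$$
This last term is at most $L(\sum a_j)^{1/2}(\sum b_j)^{1/2}$ in modulus. Apply induction to the halves, and then the Cauchy–Schwarz inequality. ∎

**THEOREM 3.** Assume (2.2), and put $\ell=\lceil\log_22N\rceil$.

(a) There is $c=c(\omega)>0$ such that, if $A=I$ and $\varepsilon\ell\le c$, then NLSOR converges to $0$ in every order from every $|x^0|\le R/7$.

(b) There is $c=c(\omega,\beta)>0$ such that, if $\varepsilon\ell\le c$, then NLSOR converges to $0$ in the cyclic order from every $|x^0|\le\sqrt\lambda\,R/2$.

*Proof.* (a) Here we may take $\lambda=1$. Put $C_0=12/\omega$ and
$$c=\min\Big\{\frac\sigma{4C_0^2},\ \frac{\sqrt\sigma}{2C_0},\ \frac{\sigma^2}{C_0^4}\Big\}.$$
We prove by induction on the length that every interval satisfies

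$$|\Gamma_{\mathcal I}|\le\tfrac14\sigma D_{\mathcal I}^2,\qquad |v_{\mathcal I}|\le C_0D_{\mathcal I}.\tag{4.1}$$

This is clear for a single step. Let $\mathcal I$ be longer, and write $D$, $\rho$, $\Gamma$ for its quantities. Cut $\mathcal I$ just before and just after each step that uses an index for the first time in $\mathcal I$. Let $D_1^2$ be the sum of the squares of these steps.

There are at least two and at most $2N$ parts. Let $y_0,y_1,\dots$ be the iterates at their endpoints. Then $\Gamma$ is the sum of the $\Gamma$'s of the parts, plus
$$\sum_j[G(y_j)-G(y_0)]^T(y_{j+1}-y_j).$$
Every proper union of consecutive parts satisfies (4.1), and single steps have $\Gamma=0$. Lemma 5 therefore gives

$$|\Gamma|\le\tfrac14\sigma(D^2-D_1^2)+\varepsilon\ell C_0^2D^2 .\tag{4.2}$$

In particular $\mathcal I$ is tame. By (2.5), $|v_{\mathcal I}|\le2\rho$ and $D\le\rho/\sqrt\sigma$.

Suppose the index $i$ is first used at time $t$. Then $x_i^t=x_i^p$, and since $A=I$,
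$$f_i(x^p)=f_i(x^t)-[g_i(x^t)-g_i(x^p)] .$$
Apply Lemma 5 again. Take for $h_j$ an arbitrary multiple of $e_i$ on the part consisting of the first use of $i$, and $h_j=0$ on the other parts. Together with (2.3), this gives
$$\rho\le3D_1/\omega+\varepsilon\ell C_0D\le3D_1/\omega+\rho/2 .$$
Hence $\rho\le C_0D_1/2$. It follows that $|v_{\mathcal I}|\le C_0D$ and $D^2\le C_0^2D_1^2/(4\sigma)$. The last term of (4.2) is then at most $\frac14\sigma D_1^2$, and (4.1) holds for $\mathcal I$.

Every interval is therefore tame, and Lemma 1 applies.

(b) Consider one sweep, from $x^0$ to $x^N$. Its steps are mutually orthogonal, so $|v|=D$. Lemma 5, applied to $G$ and to $F$, gives with (2.3)
$$|\Gamma|\le\varepsilon\ell D^2,\qquad |F(x^0)|\le3D/\omega+3\ell D .$$
Thus $|x^0|\le C_1\ell D$, where $C_1=6(1+1/\omega)/\lambda$.

Take $c=\sigma/(2C_1+2)$. By (2.4),
$$E(x^N)-E(x^0)\le-\sigma D^2+\varepsilon|x^0|D+\varepsilon\ell D^2\le-\tfrac12\sigma D^2\le-\frac{\sigma}{2C_1^2\ell^2}\,E(x^0).$$
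So the energy decreases geometrically from sweep to sweep, and $|x^t|^2\le2|x^0|^2/\lambda$ at the end of every sweep.

Each coordinate of an intermediate iterate comes from one of two consecutive endpoints. Hence the intermediate iterates also tend to $0$, and all iterates have norm at most $2|x^0|/\sqrt\lambda\le R$. ∎

**COROLLARY.** Fix $0<\omega<2$.

(i) For each fixed $0\le\beta<1$, $r_c(N,\beta)$ is of exact order $1/\ln N$.

(ii) There are constants $c,C>0$, depending only on $\omega$, such that
$$\frac c{\ln N}\le r(N,\beta)\le\frac C{\ln N}\qquad\text{if }\ 0\le\beta\le\frac c{\ln N},$$
$$r(N,\beta)\le CN^2e^{-\sqrt N}\qquad\text{if }\ \frac{500}{\ln N}\le\beta<1 .$$

*Proof.* For $F\in\mathcal F(N,\beta)$ and $|x|\le R$ we have $\|J(x)-J(0)\|\le R$ and $\|J(x)-I\|\le\beta+R$. The lower bounds therefore follow from Theorem 3, with $R$ a small multiple of $1/\ell$. The last inequality follows from Theorem 2.

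It remains to bound $r_c(N,0)$ from above. Let $\nu$ be the largest eigenvalue of the symmetric $N\times N$ matrix $(|\kappa(i-j)|)$, and let $x$ be a corresponding eigenvector. The Rayleigh quotient of a constant vector gives
$$\nu\ge2\sum_{n=2}^N\frac1n .$$
Put $K=-(2s/\nu)\,(\kappa(i-j))$. By Hilbert's inequality, $\|K\|\le2\pi s/\nu$.

Apply a cyclic sweep for $(I+K)y=0$ to $x$. If the first $i-1$ coordinates have changed sign, the $i$th residual is $(1+2s)x_i=2x_i/\omega$, so the $i$th coordinate changes sign too. The sweep thus carries $x$ to $-x$, and all points of the resulting periodic orbit have the same norm. By Lemma 4,
$$r(N,\beta)\le r_c(N,\beta)\le r_c(N,0)\le18\pi s/\nu=O(1/\ln N).\qquad∎$$

**REMARK.** Theorem 3(a) replaces diagonal dominance, used in [3, Theorem 2] and in the theory of chaotic relaxation [4], by a condition on the spectral norm. The model of [4] also allows delayed information, which (2.1) does not.

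All our bounds concern the worst case, and those of Theorem 2 are informative only for very large $N$. We have not tried to reduce the constants $250$ and $500$. The best constant in the threshold for $\beta$, and the best exponents $c_1$ and $c_2$, remain undetermined.

## REFERENCES

[1] E. A. Asarin, V. S. Kozyakin, M. A. Krasnosel'skii and N. A. Kuznetsov, *Stability Analysis of Desynchronized Discrete Systems* (in Russian), Nauka, Moscow, 1992.

[2] K. Avrachenkov, L. Gregoris and N. Litvak, Computing stationary distribution via Dirichlet-energy minimization by coordinate descent, arXiv:2603.06391, 2026.

[3] K. M. Brown and J. E. Dennis, Jr., On the local convergence of nonlinear successive overrelaxation and related methods, Comp. Sci. Tech. Rept. 69-47, Cornell University, 1969.

[4] D. Chazan and W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969), pp. 199–222.

[5] C. S. Güntürk and N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516, 2019.

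[6] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[7] B. Kirchheim, E. Kopecká and S. Müller, Do projections stay close together?, J. Math. Anal. Appl. 350 (2009), pp. 859–871.

[8] V. Klee and G. J. Minty, How good is the simplex algorithm?, in *Inequalities III*, Academic Press, New York, 1972, pp. 159–175.

[9] E. Kopecká and A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017), pp. 271–286.

[10] J. M. Ortega and M. L. Rockoff, Nonlinear difference equations and Gauss-Seidel type iterative methods, SIAM J. Numer. Anal. 3 (1966), pp. 497–513.

[11] A. M. Ostrowski, On the linear iteration procedures for symmetric matrices, Rend. Mat. e Appl. 14 (1954), pp. 140–163.

[12] P. Oswald, On the convergence rate of SOR: A worst case estimate, Computing 52 (1994), pp. 245–255.

[13] P. Oswald and W. Zhou, Random reordering in SOR-type methods, arXiv:1510.04727, 2015.

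[14] S. Schechter, Iteration methods for nonlinear problems, Trans. Amer. Math. Soc. 104 (1962), pp. 179–189.
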